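# Collapse of Composite Null Testing to Global Null Testing in Conditionally Symmetric Multidimensional Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation, pleiotropy, and replication studies search for features at which several effects are all nonzero. The conditionally symmetric multidimensional Gaussian mixture model (csmGmm) of Sun, McCaw, and Lin tests these composite null hypotheses with local false discovery rates (lfdr) that never contradict the z-statistics, a property we call congruence. It achieves this by requiring alternative means to be at least as large as null means. We ask what the model estimates once it has enough components to fit the data. If single associations occur in every dimension and the ordering of means fails by any amount, every well-fitting csmGmm moves all of its null components to the origin and tests the global null instead. In a four-atom example, the false discovery proportion exceeds 96% at a nominal level of 10%. The same collapse has nonvanishing probability when the model is correct but overfitted. More generally, when the true lfdr is not congruent, no congruent conditionally symmetric mixture can both fit the data and control false discoveries. Given a minimum effect size, this is the only obstruction, and a lattice constraint recovers the oracle rule in standard models.

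## 1 Introduction

Genome-wide mediation, pleiotropy, and replication analyses attach $K$ z-statistics to each of $J$ features. The null hypothesis for a feature is that at least one of its $K$ effects is zero. The difficult cases are features associated in only some dimensions, such as a gene whose expression is regulated by a variant but has no bearing on disease. These features usually far outnumber the alternatives, and a test of the global null, under which all effects vanish, does not separate the two.

Empirical Bayes methods rank features by an estimated lfdr (Efron 2008; Heller and Yekutieli 2014). Sun, McCaw, and Lin (2025) observed that such estimates can prefer one feature to another whose z-statistics are all more extreme. They called this an incongruous result and introduced the csmGmm, in which it cannot occur. The model assumes symmetric effect directions and places the alternative means above the null means in every dimension. The user may add components for flexibility. Later work describes the method as maintaining error control (Liu and Lin 2026) and discusses its computational cost (Biswas et al. 2026). We know of no large-$J$ theory for the fitted model.

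The ordering of means is a strong assumption, since it fails as soon as some null effects exceed some alternative effects. One might expect a slightly false constraint to give slightly wrong answers, and additional components to reduce the error. We show that neither expectation is correct. A null component at $(a,0)$ can be imitated by an alternative component at $(a,\delta)$ with $\delta$ small. The model can therefore satisfy its constraint, at almost no cost in likelihood, by relabeling null features as alternatives.

It is known that the mass at zero is a discontinuous functional of a Gaussian mixture density, which rules out uniformly consistent estimation (Donoho 1988; Xiang et al. 2024). Nearly null components are also a familiar nuisance, often handled by penalization (Muralidharan 2010; Stephens 2017). That work shows that a fit may mislabel null mass. Our results show that the congruence constraint forces it to do so, at fixed priors whose nonzero effects can be far from zero.

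This work makes three contributions. First, we prove an all-or-nothing theorem for the csmGmm, with an explicit bound on its false discovery proportion, and show that no choice of the number of components is safe for all priors. Second, we prove that collapse also occurs under correct specification. Third, we determine when any congruent mixture can be valid, and we give a weaker constraint that is valid in common settings where the csmGmm collapses.

Section 2 describes the models and Section 3 states the collapse results. Section 4 introduces the weaker constraint, Section 5 gives a numerical example, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Models for Composite Null Testing

### 2.1 Multidimensional Two-Group Model

Suppose we observe independent, identically distributed sets $Z_1,\dots,Z_J$ of $K\ge2$ test statistics. Given its mean, each $Z_j$ is normal with identity covariance. Let $\theta_j\in[0,\infty)^K$ hold the absolute means, and let $G$ be the distribution of $\theta_j$. We assume $\int|\theta|^2dG<\infty$.

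Under a conditionally symmetric model, the likelihood and the lfdr depend only on the vectors $X_j$ of absolute z-statistics. All estimators below are functions of the $X_j$, so we need no assumption on the true effect directions. Given $\theta$, the density of $X_j$ is

$$\psi_\theta(x)=\prod_{k=1}^K 2\phi(x_k)\,e^{-\theta_k^2/2}\cosh(\theta_kx_k),\qquad x\in[0,\infty)^K,$$

where $\phi$ is the standard normal density.

The composite null space is $N=\{\theta:\min_k\theta_k=0\}$. For a measure $H$, write $f_H=\int\psi_\theta\,dH$ and let $H_N$ be the restriction of $H$ to $N$. The lfdr under a prior $H$ and the true lfdr for the global null are

$$\ell_H=\frac{f_{H_N}}{f_H},\qquad \ell^0=\frac{G(\{0\})\,\psi_0}{f_G}.$$

Inequalities between vectors are coordinatewise. We call $H$ *congruent* if $x\le y$ implies $\ell_H(x)\ge\ell_H(y)$.

Given an estimate $\hat G$ and a level $q\in(0,1)$, set $\hat\ell_j=\ell_{\hat G}(X_j)$. Let $\hat r$ be the largest $r$ for which the $r$ smallest values average at most $q$. We reject every $j$ with $\hat\ell_j\le\hat\ell_{(\hat r)}$, and we reject nothing if no such $r$ exists. FDP denotes the proportion of rejected sets with $\theta_j\in N$, and FDR its expectation. Limits are taken as $J\to\infty$ unless stated otherwise.

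### 2.2 The csmGmm

**Definition.** A prior $H$ is *ordered* if there is a *separator* $\nu\in[0,\infty]^K$ such that, $H$-almost surely, $\theta\le\nu$ on $N$ and $\theta\ge\nu$ off $N$.

A csmGmm is a finitely supported ordered prior. The user bounds the number of atoms for each pattern of zero coordinates, and components may receive weight zero. We write $M$ for the bound on the number of alternative atoms. Theorem 1 of Sun et al. (2025) states that every csmGmm is congruent.

We will often assume that single associations exist.

**(A)** For each $k$, $G$ gives positive probability to the half-axis $\{\theta:\theta_k>0,\ \theta_i=0\text{ for all }i\ne k\}$.

A standard model (Heller and Yekutieli 2014) draws the nonzero effects in dimension $k$ from one distribution $F_k$, whatever the status of the other dimensions:

$$G=\sum_{b\in\{0,1\}^K}\pi_b\bigotimes_{k=1}^K\{b_kF_k+(1-b_k)\delta_0\}.\tag{1}$$

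If all $\pi_b$ are positive, this prior satisfies (A). It is then ordered only if every $F_k$ is a point mass.

## 3 Collapse of the csmGmm and Extensions

### 3.1 Failure of the Ordering Constraint

**Definition.** A prior $H$ is *$\varepsilon$-collapsed* if $\ell_H\le\ell^0+\varepsilon$ on $D_\varepsilon=[0,1/\varepsilon]^K$.

A collapsed fit regards a feature as an alternative at least as readily as the global null oracle regards it as a signal. To quantify the consequence, let

$$\rho_q=\sup\{\Pr(X\in A):\Pr(\theta=0,X\in A)<q\Pr(X\in A)\},\qquad B_q=1-\frac{G(N^c)}{\rho_q}.$$

The supremum is over Borel sets, and $\rho_q$ is the fraction of features that the global null oracle rejects. It is positive whenever $G\neq\delta_0$. The bound $B_q$ is close to one when alternatives are rare relative to detectable signals.

**Theorem 1.** *Suppose that (A) holds and $G$ is not ordered. For every $\varepsilon>0$ there is an $\eta>0$ such that every ordered prior $H$ with $\|f_H-f_G\|_1\le\eta$ has all null means at most $\varepsilon$ and is $\varepsilon$-collapsed. Moreover, for every $\gamma>0$ there is an $\eta>0$ such that any estimator with values among the ordered priors satisfies*

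$$\Pr\big(\|f_{\hat G}-f_G\|_1\le\eta,\ \ \mathrm{FDP}<B_q-\gamma\big)\to0.\tag{2}$$

The size of the violation does not enter $B_q$. A small violation in one dimension removes the single-association null components in every dimension. The theorem applies to any fitting method, so a csmGmm can escape collapse only by retaining a nonvanishing lack of fit.

### 3.2 Choice of the Number of Components

Let $L_J(H)=\sum_j\log f_H(X_j)$. We call $\hat G$ an *approximate maximum likelihood estimator* (MLE) over a class if it lies in the class and $L_J(\hat G)\ge L_J(H)-o_p(J)$ for every fixed $H$ in the class. The class may grow with $J$. This definition includes selection of the number of components by AIC or BIC.

**Theorem 2.** *(a) Suppose that (A) holds and $G$ is not ordered. For every $\gamma>0$ there are $M_0$ and $\delta_0>0$ such that any approximate csmGmm MLE with $M\ge M_0$ satisfies $\Pr(\mathrm{FDP}\ge B_q-\gamma)\to1$. This remains true if the alternative means are required to be at least $\delta$, for any $\delta\le\delta_0$. If $G$ has finite support with $n$ nonzero atoms, one may take $M_0=n$.*

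*(b) Fix any positive numbers of components for the association patterns. There is a finitely supported $G$ with $G(N)=1$ such that, for every $q$, any approximate csmGmm MLE satisfies $\Pr(\mathrm{FDP}=1)\to1$.*

Part (a) shows that adding components produces the collapse, and that a small lower bound on the means does not prevent it. Part (b) covers the remaining option of keeping the model small. Its mechanism is different: an alternative component is used to fit a null effect size for which no null component is left.

### 3.3 Correct Specification

Theorem 1 does not apply when the ordering is true. In that case the correct labeling and the collapsed labeling both fit the population, and sampling noise chooses between them.

**Theorem 3.** *Let $G$ be a csmGmm on $[0,L]^K$ that satisfies (A) and has $n$ nonzero atoms. Consider the csmGmms on $[0,L]^K$ with $M\ge n+1$, where $M$ may depend on $J$. Let $\hat G$ be a member whose log-likelihood is within $1$ of the supremum. There is a $p>0$, depending only on $G$ and $L$, such that*

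$$\liminf_{J\to\infty}\Pr(\hat G\text{ is }\varepsilon\text{-collapsed})\ge p\quad\text{for every }\varepsilon>0.$$

*Furthermore,*

$$\lim_{q\to0}\ \liminf_{J\to\infty}\ \mathrm{FDR}/q=\infty.$$

For example, let $K=2$ and let the truth have one magnitude vector for each of the three nonzero patterns. Allowing four alternative components is then enough to make the fitted lfdr inconsistent.

### 3.4 Other Congruent Mixtures

It is natural to look for a different way of building congruence into the mixture. The next theorem limits every such attempt.

**Theorem 4.** *Let $\hat G$ be any estimator with values among the congruent priors.*

*(a) Suppose that $G$ is not congruent and $\inf\ell_G<q<G(N)$. There are $\eta,\gamma>0$, depending only on $G$ and $q$, such that*

$$\Pr\big(\|f_{\hat G}-f_G\|_1\le\eta,\ \ \mathrm{FDP}<q+\gamma\big)\to0.$$

*(b) Suppose that $K=2$ and $G$ has support $\{(0,0),(a,0),(0,a),(c,c)\}$ with $c<a<2c$. Then for every $\gamma>0$ there is an $\eta>0$ for which (2) holds.*

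The direction of the error is always the same. A fitted mixture can move null mass slightly off $N$ without being detected, but it cannot move a fixed portion of the alternative mass onto $N$. Congruence can therefore be imposed only by lowering the lfdr.

## 4 Empirical Bayes Analysis Under a Lattice Constraint

Theorem 4 leaves room for a valid method when the truth is congruent. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

**Definition.** A finitely supported prior with mass function $h$ is *lattice-ordered* if

$$h(\theta\vee\theta')\,h(\theta\wedge\theta')\ge h(\theta)\,h(\theta')\qquad\text{for all }\theta\notin N,\ \theta'\in N.\tag{3}$$

This is the condition of Holley (1974), applied to the alternative and null parts of the prior. It constrains the weights and allows the ranges of the effects to overlap. On a fixed grid, (3) is linear in $\log h$, so the M-step of an EM algorithm is a convex problem.

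Fix a minimum effect size $\delta>0$, and let $\Theta_\delta=(\{0\}\cup[\delta,\infty))^K$.

**Theorem 5.** *(a) Every csmGmm, and every finitely supported prior of the form (1), is lattice-ordered. Every lattice-ordered prior is congruent.*

*(b) Suppose that $G$ is supported on $\Theta_\delta$ and is either ordered or of the form (1). Let $\hat G$ be an approximate MLE over the lattice-ordered priors on $\Theta_\delta$, and let $\inf\ell_G<q<G(N)$. Then $\mathrm{FDP}\to q$ in probability, and the rejections differ from those of the oracle that uses $\ell_G$ in $o_p(J)$ sets.*

*(c) The conclusions of (b) hold for every congruent $G$ on $\Theta_\delta$ if $\hat G$ is an approximate MLE over all congruent priors on $\Theta_\delta$.*

Theorems 4(a) and 5(c) give an exact boundary among priors on $\Theta_\delta$. One congruent mixture estimator fits the data and is asymptotically valid at every congruent prior, and none can do both at any other prior. In the limit, the oracle in (b) is the optimal lfdr rule of Sun and Cai (2007), applied to the $X_j$.

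The congruence statement in (a) follows from classical correlation inequalities (Ahlswede and Daykin 1978; Karlin and Rinott 1980). Its role here is to cover model (1), on which a flexible csmGmm collapses.

## 5 Numerical Example

We use the proportions from the mediation simulations of Sun et al. (2025). Let $K=2$ and $q=0.1$. Let $G$ put mass $0.02$ at each of $(5,0)$ and $(0,5)$, mass $0.0012$ at $(4,4)$, and the remainder at the origin.

With $\Phi$ the standard normal distribution function, the region $A=\{\max(x_1,x_2)>3.2\}$ satisfies

$$\Pr(\theta=0,X\in A)\le4\Phi(-3.2)<0.0028,\qquad \Pr(X\in A)\ge0.04\,\Phi(1.8)>0.038.$$

Hence $\rho_q>0.038$ and $B_q>1-0.0012/0.038>0.96$. By Theorem 2, the csmGmm MLE with three or more alternative components has FDP above 96% with probability tending to one. By Theorem 4(b), so does every congruent mixture that consistently estimates the density.

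The testing problem itself is not difficult. The rule that rejects when both absolute statistics exceed $3.2$ falsely rejects a fraction of features at most $0.08\,\Phi(-3.2)+4\Phi(-3.2)^2<0.000057$. Its power is at least $\Phi(0.8)^2>0.62$, so its limiting FDP is below $0.072$. This rule never contradicts the z-statistics. The failure thus comes from requiring congruence of the fitted prior, since a congruent rejection rule performs well.

## 6 Discussion

We have shown that the constraint which makes the csmGmm interpretable can also change the hypothesis that it tests. The change leaves no trace in the marginal fit, because the collapsed model fits arbitrarily well. It is visible in the estimated parameters, where the null means approach zero and some alternative means lie next to the coordinate hyperplanes.

Our results do not contradict the theorems or simulations of Sun et al. (2025). Those theorems concern fixed parameters, and a small model or a local maximum of the likelihood may perform well at a given prior. We have not studied which solution a particular EM initialization finds. We also have not treated the correlated and signed replication versions of the model.

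Some questions remain. The constant $p$ in Theorem 3 is positive but may be small, and we do not determine the limiting probability of collapse. Theorem 3 also does not cover penalized selection of $M$, although Theorem 2 does. Finally, Theorem 5 requires a known minimum effect size. Methods that estimate the error of a rejection region directly, such as that of Liu and Lin (2026), do not fit a prior and are not subject to Theorem 4.

## Supplementary Material

### S1 Preliminary Lemmas

**Lemma 1.** *Let $H_i$ be priors with $\|f_{H_i}-f_G\|_1\to0$. Along a subsequence, $(H_i)_N$ converges weakly to a measure $G'\le G_N$, and $\ell_{H_i}\to f_{G'}/f_G$ uniformly on compact sets.*

*If the $H_i$ are ordered, their separators may be taken to converge to some $\nu\in[0,\infty]^K$. Then $G'$ is supported on $\{\theta\le\nu\}$ and $G-G'$ on $\{\theta\ge\nu\}$. If (A) also holds, then either $\nu=0$ or $G$ is ordered with separator $\nu$.*

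*Proof.* Since $H_i(\theta_k>T)\le2\Pr_{H_i}(X_k>T)$, the sequence is tight. Every weak limit has mixture density $f_G$. It therefore equals $G$, as one sees by assigning random signs and dividing by the Gaussian characteristic function.

Pass to a subsequence along which the restrictions to $N$ and $N^c$ converge, to $G'$ and $G-G'$ respectively. As $N$ is closed, $G'\le G_N$. The kernel $\psi_\theta(x)$ is bounded and continuous in $\theta$, and it is Lipschitz in $x$ uniformly in $\theta$. The densities thus converge locally uniformly, and so does $\ell_{H_i}$, because $f_G>0$.

In the ordered case, extract a further subsequence along which the separators converge. If $t>\nu_k$, the measures $(H_i)_N$ eventually give no mass to the open set $\{\theta_k>t\}$, so neither does $G'$. The argument for $G-G'$ is the same.

If every $\nu_k$ is positive, then $\{\theta\ge\nu\}$ is disjoint from $N$. Hence $G'=G_N$, and $G$ is ordered with separator $\nu$. If $\nu_k=0$ for some $k$, then $G'$ gives no mass to the $k$th half-axis. By (A), $G-G'$ gives it positive mass. Thus a point of that half-axis is at least $\nu$, which forces $\nu=0$. ∎

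**Lemma 2.** *Let $R$ be the set of rejected indices.*

1. *If the $\hat\ell_j$ average at most $q$ over an index set $I$, then $|R|\ge|I|$.*
2. *Either $|R|=J$ or $\sum_{R}\hat\ell_j\ge q|R|-1$.*
3. *The number of false discoveries is $\sum_R\ell_G(X_j)+O_p(\sqrt J)$.*

*Moreover, if $G\ne\delta_0$, then for every $\gamma>0$ and all sufficiently small $\varepsilon$, the probability that $\hat G$ is $\varepsilon$-collapsed and that either $|R|<\rho_qJ/2$ or $\mathrm{FDP}<B_q-\gamma$ tends to zero.*

*Proof.* The first claim follows from the definition of $\hat r$. For the second, if $|R|<J$, the $|R|+1$ smallest values average more than $q$, and each is at most one. For the third, condition on all the $X_j$. Then $R$ is fixed, and the null indicators are independent with means $\ell_G(X_j)$.

For the last claim, choose a bounded set $A$ that is admissible in the definition of $\rho_q$ and satisfies

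$$\Pr(X\in A)>\rho_q/2,\qquad 1-G(N^c)/\Pr(X\in A)>B_q-\gamma.$$

For small $\varepsilon$, we have $A\subset D_\varepsilon$ and $E\{\ell^0(X)+\varepsilon\mid X\in A\}<q$. If $\hat G$ is $\varepsilon$-collapsed, the law of large numbers and the first claim give $|R|\ge\#\{j:X_j\in A\}$, outside an event of vanishing probability. There are at most $\#\{j:\theta_j\notin N\}$ true discoveries, and the claim follows. ∎

**Lemma 3.** *Let $\hat G$ be an approximate MLE over a class containing $H$. For any coupling of $\theta\sim G$ and $\theta'\sim H$,*

$$\|f_{\hat G}-f_G\|_1^2\le2E|\theta-\theta'|^2+o_p(1).$$

*Proof.* We use the averaging device of Pfanzagl (1988). For a prior $H'$, put $m_{H'}=\log\{(f_{H'}+f_G)/(2f_G)\}$. Then $\log(f_{H'}/f_G)\le2m_{H'}$, and Pinsker's inequality gives $Em_{H'}(X)\le-\|f_{H'}-f_G\|_1^2/8$.

Mixture densities are uniformly bounded and $f_G(x)\ge ce^{-|x|^2}$. The functions $m_{H'}$ therefore have the integrable envelope $C(1+|x|^2)$. They are also equicontinuous on compact sets, so they obey a uniform law of large numbers. Hence

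$$J^{-1}\{L_J(\hat G)-L_J(G)\}\le-\|f_{\hat G}-f_G\|_1^2/4+o_p(1).$$

The left side is at least $-\mathrm{KL}(f_G\|f_H)-o_p(1)$. Joint convexity of the divergence and data processing give $\mathrm{KL}(f_G\|f_H)\le E|\theta-\theta'|^2/2$. ∎

### S2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Suppose the first assertion fails for some $\varepsilon$. Then there are ordered counterexamples $H_i$ with $\|f_{H_i}-f_G\|_1\to0$. Since $G$ is not ordered, Lemma 1 gives a subsequence whose separators tend to zero. Its null means tend to zero uniformly, and $G'\le G(\{0\})\delta_0$. Thus $\ell_{H_i}$ converges locally uniformly to a function that is at most $\ell^0$, a contradiction. Equation (2) follows from Lemma 2. ∎

*Proof of Theorem 2(a).* Take $\eta$ from (2). Keep $\theta'=0$ when $\theta=0$, and otherwise round $\theta$ to a finite subset of $[\delta_0,\infty)^K$. For small $\delta_0$ and a suitable subset, $2E|\theta-\theta'|^2<\eta^2$.

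The law of $\theta'$ is a csmGmm, because its only null atom is the origin. Let $M_0$ be its number of alternative atoms, and apply Lemma 3 and (2). For finitely supported $G$, it suffices to replace the zero coordinates of the $n$ nonzero atoms by $\delta_0$. ∎

*Proof of Theorem 2(b).* Let $m$ be the total number of null components that are allowed a nonzero first mean. Let $G$ have support $\{0,e_1,2e_1,\dots,(m+1)e_1\}$, where $e_1$ is the first coordinate vector.

Give these $m$ null components first means $1,\dots,m$, and give one alternative component first mean $m+1$. Set their other nonzero means to $\delta$ and use the weights of $G$. This is a csmGmm in the class. Letting $\delta\to0$ in Lemma 3 shows that $\|f_{\hat G}-f_G\|_1\to0$ in probability.

Consider any limit $G'$ obtained from this class through Lemma 1. It has at most $m$ atoms with $\theta_1>0$. If it charged $(m+1)e_1$, then $\nu_1\ge m+1$. In that case $G-G'$ could not charge $e_1,\dots,me_1$, so $G'$ would have $m+1$ such atoms, which is impossible. Therefore

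$$f_{G'}/f_G\le\tilde\ell:=1-\Pr\{\theta=(m+1)e_1\mid X=\cdot\}.$$

It follows that $\ell_{\hat G}\le\tilde\ell+o_p(1)$ uniformly on compact sets. Since $\tilde\ell(x)\to0$ as $x_1\to\infty$, there is a compact set of positive probability on which $\tilde\ell<q/2$. Some set is therefore rejected with probability tending to one, and every rejection is false. ∎

### S3 Proof of Theorem 3

We perturb $G$ by an atom that only a collapsed fit can reproduce, show that the MLE detects this atom, and then change measure back to $G$. The moment comparison in Step 2 follows ideas of Wu and Yang (2020) and Zhang and Volgushev (2025). The likelihood inequality in Step 3 is of the type used by Gassiat (2002). Constants depend only on $G$ and $L$.

**Step 1: The perturbation.** Let $a$ be the smallest positive coordinate of any atom of $G$, and put $\theta^\circ=(a/4,\dots,a/4)$. For fixed $h>0$, let

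$$G_J=(1-h/\sqrt J)\,G+(h/\sqrt J)\,\delta_{\theta^\circ},$$

and write $\Pr_h$ for sampling under $G_J$. This prior has $n+1$ nonzero atoms. Replacing their zero coordinates by $\delta$ gives a member of the fitted class. Letting $\delta\to0$, we obtain $L_J(\hat G)\ge L_J(G_J)-1$ for every data set.

Use the coordinates $v=(\theta_1^2,\dots,\theta_K^2)\in Q=[0,L^2]^K$. Let $u_1,\dots,u_s$ be the atoms of $G$, and let $u_0$ correspond to $\theta^\circ$. Define

$$P_*(v)=(a^2/4-v_1)\prod_{k=1}^Kv_k\prod_{i=1}^s|v-u_i|^2.$$

This polynomial vanishes on $N$ and at the atoms of $G$. It is nonpositive when $\theta_1\ge a/2$, and $P_*(u_0)>0$.

Let $\mathcal E$ be the event that $\hat G$ has an alternative atom with $\theta_1<a/2$. Outside $\mathcal E$ we have $\int P_*\,d\hat G\le0$, so

$$\Big|\int P_*\,d(\hat G-G_J)\Big|\ge hP_*(u_0)/\sqrt J.\tag{S1}$$

**Step 2: Reduction to finitely many moments.** Let $\mathcal P$ consist of $P_*$, the polynomial $W=\prod_{i=0}^s|v-u_i|^2$, and a polynomial basis for interpolating values and gradients at $u_0,\dots,u_s$. Set

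$$\Delta=\max_{P\in\mathcal P}\Big|\int P\,d(\hat G-G_J)\Big|.$$

For $g\in C^2(Q)$ with interpolant $Ig$, Taylor's theorem at the nearest $u_i$ gives $|g-Ig|\le C\|g\|_{C^2}W$. Since $W$ vanishes on the support of $G_J$, we have $\int W\,d\hat G\le\Delta$. Thus

$$\Big|\int g\,d(\hat G-G_J)\Big|\le C\|g\|_{C^2}\,\Delta.\tag{S2}$$

**Step 3: The rate of the MLE.** We show that $\Delta=O_p(J^{-1/2})$ under $\Pr_h$, with bounds that do not depend on $h$.

The power series of $\cosh(x_k\sqrt{v_k})$ shows that the kernel is smooth in $v$. It also shows that each $v$-derivative of $\psi_v/\psi_0$ is bounded on $Q$ by $Ce^{C|x|}$. Since $f_{G_J}\ge c\psi_0$, the same bounds hold for $\psi_v/f_{G_J}$.

Every polynomial $P(v)$ has an unbiased polynomial estimator $T_P(X)$, built from even Hermite polynomials. For $P\in\mathcal P\cup\{1\}$, define

$$g_P(v)=\frac1J\sum_{j=1}^JT_P(X_j)\frac{\psi_v(X_j)}{f_{G_J}(X_j)}.$$

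Under $\Pr_h$ this function has mean $P(v)$, and each of its derivatives has variance at most $C/J$. Sobolev embedding on $Q$ gives $\|g_P-P\|_{C^2}=O_p(J^{-1/2})$.

Put $y_j=f_{\hat G}(X_j)/f_{G_J}(X_j)-1$. By (S2),

$$\frac1J\sum_jT_P(X_j)y_j=\int g_P\,d(\hat G-G_J)=\int P\,d(\hat G-G_J)+O_p(J^{-1/2})\Delta.\tag{S3}$$

Write $y^+=\max(y,0)$ and $S=J^{-1}\sum_jy_j^2/(1+y_j^+)$. For $y>-1$,

$$\log(1+y)\le y-\frac{y^2}{2(1+y^+)}.$$

Combining this with $\sum_j\log(1+y_j)\ge-1$ and with (S3) for $P=1$ yields

$$S\le O_p(J^{-1/2})\Delta+2/J.$$

Since $1+y_j^+\le Ce^{C|X_j|}$, the Cauchy–Schwarz inequality gives

$$\Big\{\frac1J\sum_jT_P(X_j)y_j\Big\}^2\le S\cdot\frac1J\sum_jT_P(X_j)^2(1+y_j^+)=O_p(1)\,S.$$

Together with (S3), these bounds show that $\Delta^2\le O_p(J^{-1/2})\Delta+O_p(J^{-1})$, which proves the rate. In particular, there is a $C_1$, independent of $h$, with $\Pr_h(\Delta\le C_1/\sqrt J)\ge1/2$ for all large $J$.

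**Step 4: Change of measure.** Take $h=2C_1/P_*(u_0)$. By (S1), $\Pr_h(\mathcal E)\ge1/2$ for large $J$. Let $\chi^2=\int(\psi_{\theta^\circ}-f_G)^2/f_G$, which is finite. The Cauchy–Schwarz inequality gives

$$\tfrac14\le\Pr\nolimits_h(\mathcal E)^2\le\Pr(\mathcal E)\,(1+h^2\chi^2/J)^J.$$

Thus $\Pr(\mathcal E)\ge p:=e^{-h^2\chi^2}/4$ for large $J$.

Under $G$, Lemma 3 gives $\|f_{\hat G}-f_G\|_1\to0$ in probability. On $\mathcal E$, every separator of $\hat G$ has first coordinate below $a/2$. By (A), every separator of $G$ has first coordinate at least $a$. Lemma 1 therefore leaves only the limit $\nu=0$. Arguing as for Theorem 1, the probability that $\mathcal E$ occurs and $\hat G$ is not $\varepsilon$-collapsed tends to zero. This proves the first assertion.

**Step 5: The false discovery rate.** Fix $\Lambda>1$. By (A), there is a $T$ such that $\ell_G\ge\Lambda\ell^0$ outside $[0,T]^K$. Let

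$$c_\Lambda=\Pr(\theta\in N,\ \min\nolimits_kX_k\ge T)>0.$$

Fix $q$ and a sufficiently small $\varepsilon$, and work on the event that $\hat G$ is $\varepsilon$-collapsed. We discard events of vanishing probability.

If some rejected $X_j$ lies in $[0,T]^K$, congruence implies that every set with $\min_kX_{jk}\ge T$ is rejected. Then $\mathrm{FDP}\ge c_\Lambda-o_p(1)$.

Otherwise $|R|<J$, while $|R|\ge\rho_qJ/2$ by Lemma 2. For small $\varepsilon$, the same lemma gives

$$\sum_R\ell^0(X_j)\ge q|R|-1-\varepsilon J-\#\{j:X_j\notin D_\varepsilon\}\ge q|R|/2.$$

Part 3 of Lemma 2 then yields $\mathrm{FDP}\ge\Lambda q/2-o_p(1)$.

Hence $\liminf_J\mathrm{FDR}\ge p\min(c_\Lambda,\Lambda q/2)$. Divide by $q$, let $q\to0$, and then let $\Lambda\to\infty$. ∎

### S4 Proof of Theorem 4

Let $\mathcal A$ be the set of nonnegative measures $G'\le G_N$ for which $f_{G'}/f_G$ is coordinatewise nonincreasing. This set is nonempty and weakly compact. It contains every limit $G'$ that Lemma 1 produces from congruent priors.

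*Part (a).* Since $G_N\notin\mathcal A$, the function

$$g(x)=\min_{G'\in\mathcal A}\ f_{G_N-G'}(x)/f_G(x)$$

is continuous and strictly positive. By Lemma 1, for every $\varepsilon$ there is an $\eta$ such that each congruent $H$ with $\|f_H-f_G\|_1\le\eta$ satisfies

$$\ell_H\le\ell_G-g+\varepsilon\quad\text{on }D_\varepsilon.\tag{S4}$$

Choose a compact set $A$ on which $\ell_G<q$, with $\Pr(X\in A)=2c>0$. Choose $g_0>0$ with $\Pr\{g(X)<g_0\}<c/2$. Then take $\varepsilon$ so small that

$$A\subset D_\varepsilon,\qquad \varepsilon\le\min\nolimits_Ag,\qquad \varepsilon+2\Pr(X\notin D_\varepsilon)<cg_0/4.$$

Work on $\{\|f_{\hat G}-f_G\|_1\le\eta\}$, again discarding events of vanishing probability. By (S4) and Lemma 2, $|R|\ge cJ$. Consequently $\sum_Rg(X_j)\ge g_0|R|/2$.

If $|R|<J$, then (S4), Lemma 2, and the bound $\hat\ell_j+g(X_j)\le2$ give

$$\sum_R\ell_G(X_j)\ge q|R|-1+\frac{g_0|R|}2-\frac{cg_0J}4\ge\Big(q+\frac{g_0}4\Big)|R|-1.$$

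Thus $\mathrm{FDP}\ge q+g_0/4-o_p(1)$. If $|R|=J$, then $\mathrm{FDP}=G(N)+o_p(1)$. Take $\gamma=\min\{g_0/8,\ (G(N)-q)/2\}$.

*Part (b).* Let $G'\in\mathcal A$ and $\ell'=f_{G'}/f_G$. Let $\lambda$ be the fraction of the mass at $(a,0)$ that $G'$ retains. Because $a>c$, we have $\ell'(x_1,t)\to\lambda$ as $x_1\to\infty$, for each fixed $t$. Monotonicity gives $\lambda\le\ell'(t,t)$.

Because $2c>a$, we also have $\ell'(t,t)\le\ell_G(t,t)\to0$ as $t\to\infty$. Hence $\lambda=0$, and the same argument applies at $(0,a)$. Every member of $\mathcal A$ is therefore at most $G(\{0\})\delta_0$. Lemmas 1 and 2 give (2). ∎

### S5 Proof of Theorem 5

*Part (a).* Let $\theta\notin N$ and $\theta'\in N$. For a csmGmm, $h(\theta)h(\theta')>0$ implies $\theta'\le\theta$, and the two sides of (3) then agree.

For model (1), $\theta\vee\theta'$ has the same zero pattern as $\theta$, and $\theta\wedge\theta'$ has the same zero pattern as $\theta'$. The factors $\pi_b$ therefore agree on the two sides. So do the factors from each $F_k$, since taking a maximum and a minimum only permutes a pair. Thus (3) holds with equality.

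For congruence, we use the four functions theorem of Ahlswede and Daykin (1978). It states that if nonnegative functions on a finite distributive lattice satisfy $\alpha_1(s)\alpha_2(t)\le\alpha_3(s\vee t)\alpha_4(s\wedge t)$ for all $s,t$, then

$$\Big(\sum\alpha_1\Big)\Big(\sum\alpha_2\Big)\le\Big(\sum\alpha_3\Big)\Big(\sum\alpha_4\Big).$$

Fix $x\le y$ and a finite product grid containing the support. The ratio $\cosh(st)/\cosh(s't)$ is nondecreasing in $t\ge0$ when $s\ge s'\ge0$. Applying this in each coordinate gives

$$\psi_\theta(x)\psi_{\theta'}(y)\le\psi_{\theta\vee\theta'}(y)\psi_{\theta\wedge\theta'}(x).$$

With (3), this verifies the hypothesis of the theorem for

$$\alpha_1=h\,\psi_\cdot(x)1_{N^c},\quad \alpha_2=h\,\psi_\cdot(y)1_N,\quad \alpha_3=h\,\psi_\cdot(y)1_{N^c},\quad \alpha_4=h\,\psi_\cdot(x)1_N.$$

The conclusion rearranges to $\ell_H(y)\le\ell_H(x)$.

*Parts (b) and (c).* For (b), round each coordinate by a nondecreasing map that fixes zero and sends $[\delta,\infty)$ to a finite subset of itself. Such rounding preserves both orderedness and the form (1), and its mean squared error can be made arbitrarily small. By part (a) and Lemma 3, $\|f_{\hat G}-f_G\|_1\to0$ in probability. For (c), the same conclusion follows by taking $H=G$ in Lemma 3.

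All fitted alternative mass lies in the closed set $[\delta,\infty)^K$, which is disjoint from $N$. Hence the only possible limit in Lemma 1 is $G'=G_N$, and

$$\frac1J\sum_j|\hat\ell_j-\ell_G(X_j)|\to0\quad\text{in probability}.\tag{S5}$$

The condition on $q$ makes the analytic function $\ell_G$ nonconstant. The distribution function of $\ell_G(X)$ is therefore continuous, and it is strictly increasing between the endpoints of its range. The mean of the lowest fraction $u$ of this distribution increases continuously and strictly from $\inf\ell_G$ to $G(N)$. It equals $q$ at a unique $u_*\in(0,1)$, with corresponding quantile $t_*$.

Sorting does not increase the distance in (S5). It follows that $\hat r/J\to u_*$ and $\hat\ell_{(\hat r)}\to t_*$ in probability. By (S5) and continuity of the distribution, $R$ differs from $\{j:\ell_G(X_j)\le t_*\}$ in $o_p(J)$ indices. The same holds for the oracle. Finally, the law of large numbers gives

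$$\mathrm{FDP}\to E\{\ell_G(X)\mid\ell_G(X)\le t_*\}=q.\qquad∎$$
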